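# Which No-Regret Algorithms Can a Learner Regret? The Dominance Order of Higher-Order Replicator Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdelraouf and Shamma showed that anticipatory replicator dynamics (RD) earns at least as much as standard RD in every payoff environment, although both are no-regret. This leaves open whether the better rule can be improved in turn, and whether any rule is beyond improvement. We determine the dominance relation between any two no-regret learners formed by a linear filter and the softmax mapping. Unless the dominated learner is standard RD, four properties are equivalent: dominance in long-run average reward, dominance at every horizon, dominance under every regularizer, and feasibility of two linear inequalities involving the ratio of the filters. We solve these inequalities in closed form for anticipatory RD. We then prove that a no-regret filter with phase lead at a single frequency is dominated by no other filter, and that every dominated no-regret filter is dominated by an undominated one. The order persists in discrete time up to $O(\sqrt T)$. It disappears against a reacting opponent, already in $2\times2$ games.

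## I. Introduction

A regret bound compares a learner with fixed actions. Choosing between two algorithms requires comparing them with each other. Abdelraouf and Shamma [1] study this comparison for learners that pass the payoff through a linear time-invariant filter and apply softmax to the result. Building on the link between passivity and regret [2], they show that anticipatory RD [3] never earns less than standard RD. A learner can therefore regret its choice of no-regret algorithm.

In the no-regret comparisons of [1], the loser is always standard RD. That learner is special: its cumulative reward depends only on the cumulative payoff vector and never exceeds that of the best fixed action. The reward of a higher-order learner depends on the whole payoff path, and it can exceed that benchmark by an amount linear in time. A designer needs to know how such learners compare with one another, and whether some choice among them cannot be regretted.

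Later work on these dynamics concerns convergence and stabilization in games [4], [5]. Arunachaleswaran, Collina and Schneider [6] study a different order, in which the opponent best-responds to the learner's algorithm. Xu, Yachbes and Zhang [7] compare classes of algorithms in two-player games. To our knowledge, there is no earlier criterion for dominance between two higher-order learners facing the same payoffs, and no earlier example of an undominated one.

Our contributions are as follows.

- We give a necessary and sufficient condition for one no-regret filter to dominate another. It shows that long-run dominance under softmax forces dominance at every horizon and under every regularizer. It also shows that rescaling the learning rate of a higher-order learner never yields dominance, and that the order carries over to discrete time (Section IV).
- We compute the order explicitly on the family of anticipatory RD (Section V).
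- We prove that undominated filters exist and that every dominated no-regret filter is dominated by one of them. Thus a learner needs to switch at most once (Section VI).
- We show that no two distinct no-regret filters are comparable in games. Within this class, that answers the multi-agent question of [1] in the negative (Section VII).

Several ideas come from elsewhere. Our convexity inequalities are of the type behind Zames–Falb multipliers [8] and completely positive kernels [9]. Kharitenko and Scherer [10] proved a multiplier test exact by combining duality with examples in high dimension, and our necessity proof has the same outline. Testing an operator at the maximum of a signal goes back to the positive maximum principle [11]. The complete-class viewpoint is Wald's [12].

## II. Preliminaries

### A. Notations

Measures live on $[0,\infty)$, and an integrable function is identified with the measure having that density. We write $\delta$ for the unit mass at $0$, $\hat\mu$ for the Laplace transform, $\|\mu\|$ for the total variation, and $\bar\mu(r)=\mu((r,\infty))$. Define

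$$(L_\mu w)(t)=\int\big(w(t)-w(t-r)\big)\,\mu(dr),\qquad \hat L_\mu(s)=\hat\mu(0)-\hat\mu(s)=s\,\hat{\bar\mu}(s).$$

An atom at $0$ does not affect $L_\mu$. If $w$ vanishes for $t\le0$, then $\int_0^TL_\mu w=(\bar\mu*w)(T)$.

Let $W^{1,1}$ be the space of absolutely continuous $f$ on $[0,\infty)$ with $f,f'\in L^1$. We use the Paley–Wiener theorem [13, Ch. 2]: if $\kappa\neq0$, $f\in L^1$, and $\kappa+\hat f$ has no zero in $\operatorname{Re}s\ge0$, then $\kappa\delta+f$ has a convolution inverse $\delta/\kappa+f_1$ with $f_1\in L^1$. If $f\in W^{1,1}$, then so is $f_1$, because $\kappa f_1=-f/\kappa-f*f_1$.

The softmax mapping is $\sigma=\nabla\Phi_0$, where $\Phi_0(v)=\ln\big(\frac1n\sum_me^{v_m}\big)$. Every convex $C^1$ function satisfies

$$\nabla\Phi(v)^\top(v-v')\ge\Phi(v)-\Phi(v').\tag{1}$$

### B. Filtered Learning Dynamics

A payoff trajectory is a locally bounded measurable map $p:\mathbb R_+\to\mathbb R^n$, with cumulative payoff $z(t)=\int_0^tp$. A filter $g=\hat u$ produces the score and strategy

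$$w=u*p,\qquad x=\sigma(w).\tag{2}$$

We set $z=w=0$ for $t\le0$.

Let $\mathcal G$ be the class of filters whose impulse response $u$ is $C^1$ and satisfies $u'\in W^{1,1}$ and $\eta:=u(\infty)>0$. It contains every predictive RD of [1] with a stable strictly proper predictor $h$, for which $g=1/s+h$. It excludes the oracle of [1], which uses the current payoff.

Put $\kappa=u(0)$ and $U=\kappa\delta+u'$. Then $w=U*z$, $\hat U=sg$ and $\hat U(0)=\eta$. An *integrator* is a filter $\eta/s$, that is, standard RD with learning rate $\eta$.

### C. Periodic Environments

A *periodic environment* is a payoff trajectory whose cumulative payoff is smooth and eventually periodic. Since $U$ is finite, the score approaches a periodic steady state. Hence the long-run average reward $J=\lim_T\frac1T\int_0^Tp^\top x$ exists.

A *test signal* is a smooth periodic function $z:\mathbb R\to\mathbb R$, with steady-state score $w=U*z$. Fix two test signals $z,\tilde z$ with a common period, and an offset $d\in\mathbb R$. For a given filter let $H=\max\{\max w,\ \max\tilde w+d\}$. Its *peak payoffs* are the values $\dot z(t)$ at times when $w(t)=H$, together with the values $\dot{\tilde z}(t)$ at times when $\tilde w(t)+d=H$.

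**Lemma 1.** *Let $g_1,g_2\in\mathcal G$ and $\varepsilon>0$. There are $A>0$ and a periodic environment in which, for $i=1,2$, the number $J_i/A$ is within $\varepsilon$ of the convex hull of the peak payoffs of $g_i$.*

*Proof.* Let $\ell$ be the period. Take $N$ actions with cumulative payoffs $Az(t+m\ell/N)$, $1\le m\le N$. Take $\tilde N=\lceil Ne^{Ad}\rceil$ further actions with cumulative payoffs $A\tilde z(t+m\ell/\tilde N)$, $1\le m\le\tilde N$. Multiply all of them by a smooth cutoff that vanishes near $0$ and equals $1$ for $t\ge1$. This does not change the steady state.

The steady-state reward is a ratio of Riemann sums. As $N\to\infty$,

$$\frac{J_i}{A}\longrightarrow\frac{\int_0^\ell\big(\dot z\,e^{Aw_i}+\dot{\tilde z}\,e^{A(\tilde w_i+d)}\big)dt}{\int_0^\ell\big(e^{Aw_i}+e^{A(\tilde w_i+d)}\big)dt}.$$

As $A\to\infty$, the weights on the right concentrate on the maximizers. Choose $A$ large and then $N$ large. ∎

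### D. Regret

The regret is $\max_mz_m(T)-\int_0^Tp^\top x$. A filter is *no-regret* if this is at most $o(T)$ for every $n$ and every bounded $p$. Let $\mathcal N$ be the set of filters $g=1/\psi$ with

$$\psi(s)=\frac s\kappa+\hat L_\nu(s),\qquad\kappa>0,\quad0\le\nu\in L^1,\quad\int_0^\infty r\,\nu(r)\,dr<\infty.\tag{3}$$

For these filters,

$$p=\Psi w:=\dot w/\kappa+L_\nu w,\qquad z=w/\kappa+\bar\nu*w.\tag{4}$$

The integrators are the case $\nu=0$. The functions (3) are Bernstein functions [14]. The next lemma adapts the classical arguments of [8], [9], [11], and serves here as a normal form.

**Lemma 2.** *The no-regret filters in $\mathcal G$ are exactly those in $\mathcal N$. More precisely:*

*(i) Every $g\in\mathcal N$ lies in $\mathcal G$, satisfies $\inf u>0$, and has regret at most $(\ln n)/\eta$.*

*(ii) For every $g\in\mathcal G\setminus\mathcal N$, some periodic environment gives $J<0$.*

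*Proof.* (i) The function $\psi/s$ is the transform of $\delta/\kappa+\bar\nu$. It is positive at $0$, and if $\nu\ne0$ then $\operatorname{Re}\psi>0$ elsewhere in $\operatorname{Re}s\ge0$. Paley–Wiener gives $g\in\mathcal G$, with $u(0)=\kappa$ and $1/\eta=1/\kappa+\|\bar\nu\|$.

From $u'/\kappa=-\|\nu\|u+\nu*u$ we get $u(t)\ge\kappa e^{-\kappa\|\nu\|t}$. Since $u\to\eta$, it follows that $\inf u>0$.

Let $f=\Phi_0(w)$. By (1), (4) and Jensen's inequality,

$$\int_0^Tp^\top x\ge\frac{f(T)}\kappa+(\bar\nu*f)(T)\ge\frac{\Phi_0(\eta z(T))}\eta\ge\max_mz_m(T)-\frac{\ln n}\eta.$$

(ii) Suppose $J\ge0$ in every periodic environment. Lemma 1, with $\tilde z=z$ and $d=0$, gives:

$(\ast)$ Every test signal has $\dot z\ge0$ at some maximizer of $w$.

If $\hat U(j\omega)\ne0$, the signal $z=\operatorname{Re}(e^{j\omega t}/\hat U(j\omega))$ has $w=\cos\omega t$. So $(\ast)$ gives $\operatorname{Im}\hat U(j\omega)\ge0$ for all $\omega>0$. The sine integral is bounded, so dominated convergence gives

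$$0\le\lim_{\Omega\to\infty}\int_0^\Omega\frac{\operatorname{Im}\hat U(j\omega)}\omega\,d\omega=\frac\pi2(\kappa-\eta).$$

In particular $\kappa>0$.

Suppose $\hat U(j\omega_0)=0$ for some $\omega_0>0$. Use the signal above with $\omega=\omega_0/m$ for a large integer $m$, and subtract a large multiple of $\sin\omega_0t$. This leaves $w$ unchanged and violates $(\ast)$.

Thus $\hat U(j\omega)$ runs from $\eta$ to $\kappa$ in the closed upper half-plane and avoids $0$. By the argument principle, $\hat U$ has no zero in $\operatorname{Re}s\ge0$. Paley–Wiener now gives (4) with a signed $\nu\in L^1$ such that $\bar\nu\in L^1$.

If $\nu$ is not nonnegative, choose a smooth $R\ge0$, compactly supported in $(0,\infty)$, with $\int R\nu<0$. Periodize it with a long period $\ell$ and add a small positive multiple of $1-\cos(2\pi r/\ell)$. The score $w(t)=-R(-t)$ then violates $(\ast)$. Hence $g\in\mathcal N$. ∎

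## III. Motivation

We use the two notions of dominance from [1]. As there, a filter is not tied to a particular number of actions.

**Definition 1.** A filter $g_1$ *uniformly dominates* $g_2$ if $\int_0^Tp^\top(x_1-x_2)\ge0$ for all $n$, $p$ and $T$. It *asymptotically dominates* $g_2$ if, for all $n$ and all bounded smooth $p$,

$$\liminf_{T\to\infty}\frac1T\int_0^Tp^\top x_1\ \ge\ \liminf_{T\to\infty}\frac1T\int_0^Tp^\top x_2.$$

**Definition 2.** A filter in $\mathcal N$ is *undominated* if no other filter in $\mathcal G$ asymptotically dominates it.

Lemma 2 settles two cases. First, a filter outside $\mathcal N$ dominates no member of $\mathcal N$. Second, an integrator earns $\Phi_0(\eta z(T))/\eta\le\max_mz_m(T)$, so every member of $\mathcal N$ asymptotically dominates it. The remaining case is harder, since even a more accurate predictor can do worse.

**Example 1.** Let $g_1=\frac1s+\frac{10}{s+10}$ and $g_2=\frac1s+\frac1{s+1}$. Take two actions whose cumulative payoffs are eventually $0$ and $A(\sin t-\frac32)$, with $A$ large. Since

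$$|\hat U_1(j)|^2=\tfrac{221}{101}<\tfrac94<\tfrac52=|\hat U_2(j)|^2,$$

learner 1 almost never plays the second action, and $J_1\to0$ as $A\to\infty$. Learner 2 plays it in a window centered at the peak of its score. The payoff at that peak is positive, because $\hat U_2(j)=(3+j)/2$. So $J_2$ is positive and of order $A$.

**Remark 1.** The question is only meaningful within a class of rules. Given any two rules $x,x'$, put $G(t)=\int_0^tp^\top(x'-x)$ and $\varphi(G)=\min\{1,\max\{G,0\}\}$. The rule $x+\varphi(G)(x'-x)$ gains $\int_0^{G(T)}\varphi\ge0$ over $x$. This is a continuous-time form of the combination idea in [15], [16]. Among arbitrary nonlinear rules, therefore, any rule that is beaten somewhere is dominated.

## IV. Performance Comparison Between Two No-Regret Learners

For $g_1,g_2\in\mathcal N$, let $K=U_2*U_1^{-1}$. Then

$$\hat K=g_2/g_1,\qquad w_2=K*w_1,\qquad K=\rho\delta+k,$$

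where $\rho=\kappa_2/\kappa_1$ and $k\in W^{1,1}$.

**Theorem 1.** *Let $g_1\ne g_2$ belong to $\mathcal N$, and suppose $g_2$ is not an integrator. The following are equivalent.*

*(a) $g_1$ asymptotically dominates $g_2$.*

*(b) $g_1$ uniformly dominates $g_2$.*

*(c) For every convex $C^1$ function $\Phi$ on any $\mathbb R^n$, and all $p$ and $T$,*
$$\int_0^Tp^\top\big(\nabla\Phi(w_1)-\nabla\Phi(w_2)\big)\,dt\ge0.$$

*(d) $K$ is a probability measure, and there are finite measures $\alpha\ge0$ and $\beta\ge\nu_2$ such that*
$$\alpha*K\le\nu_1\ \text{ on }(0,\infty),\qquad\beta*K\le(\|\alpha\|+\|\beta\|)\,K.\tag{5}$$

*If these conditions fail, then $J_1<J_2$ in some periodic environment. The implication (d)⇒(c) holds for every pair in $\mathcal N$.*

Condition (c) covers every strongly convex regularizer on a compact convex action set, and every common initial score. The first requirement in (d) says that the loser's score is the winner's score averaged over a random delay. This resembles garbling in Blackwell's comparison of experiments [17].

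Clearly (c)⇒(b)⇒(a). We prove the other two implications.

### A. Sufficiency

*Proof of (d)⇒(c).* Put $c=\|\alpha\|$ and define the nonnegative measures

$$\pi_1=(\nu_1-\alpha*K)|_{(0,\infty)},\quad\pi_2=(c+\|\beta\|)K-\beta*K,\quad\beta_0=\beta-\nu_2,\quad\xi=\alpha+\beta_0.$$

Note that $\|\pi_2\|=c$. Let $Y=\psi_2+\hat\alpha$ and $Z=c+\hat L_\beta$. Since $\psi_1=\hat K\psi_2$,

$$\hat KY=c+\frac s{\kappa_1}+\hat L_{\pi_1},\qquad\hat KZ=\hat\pi_2,\qquad Y-Z=\frac s{\kappa_2}-\hat L_\xi.\tag{6}$$

Subtract the second identity from the first and divide by $s$. With $\tau=\delta/\kappa_1+\bar\pi_1+\bar\pi_2$, this gives

$$K/\kappa_2=\bar\xi*K+\tau,\qquad\|\bar\xi\|+\|\tau\|=1/\kappa_2.\tag{7}$$

The second equality follows from the first by taking masses.

By (4) and the definitions of $\pi_1,\pi_2$, the payoff has two representations:

$$\begin{aligned}p&=\dot w_1/\kappa_1+L_{\pi_1}w_1+(cw_1-\alpha*w_2),\\ p&=\dot w_2/\kappa_2-L_{\beta_0}w_2-(cw_2-\pi_2*w_1).\end{aligned}$$

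Normalize $\Phi(0)=0$, and put $x_i=\nabla\Phi(w_i)$, $f_i=\Phi(w_i)$ and $D=K*f_1-f_2$. Both $\alpha$ and $\pi_2$ have mass $c$, so (1) applies term by term:

$$\begin{aligned}p^\top x_1&\ge\dot f_1/\kappa_1+L_{\pi_1}f_1+cf_1-\alpha*f_2=\Psi_1f_1+\alpha*D,\\ p^\top x_2&\le\dot f_2/\kappa_2-L_{\beta_0}f_2-cf_2+\pi_2*f_1=\Psi_2f_2+cD+L_\beta D.\end{aligned}$$

Since $\Psi_1f_1-\Psi_2f_2=\Psi_2D$, subtraction gives $p^\top(x_1-x_2)\ge\dot D/\kappa_2-L_\xi D$. Integrating and using (7),

$$\int_0^Tp^\top(x_1-x_2)\ge\Big(\frac D{\kappa_2}-\bar\xi*D\Big)(T)=\Big(\tau*f_1+\bar\xi*f_2-\frac{f_2}{\kappa_2}\Big)(T).$$

By (7) again, $w_2=\kappa_2(\tau*w_1+\bar\xi*w_2)$, and the weights in this expression have total mass one. Jensen's inequality shows that the right-hand side above is nonnegative. ∎

### B. Necessity

*Proof of (a)⇒(d).* We assume only that $J_1\ge J_2$ in every periodic environment. By Lemma 1:

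$(\dagger)$ No choice of $z,\tilde z,d$ makes every peak payoff of $g_1$ smaller than every peak payoff of $g_2$.

Each $U_i$ is invertible, so a test signal may be specified by either of its scores. At a maximizer of $w_i$, the payoff equals $L_{\nu_i}w_i$. Since $\nu_2$ is a nonzero density, $L_{\nu_2}w_2$ is positive at each maximizer of a nonconstant trigonometric polynomial $w_2$.

*Step 1: $\hat K(0)=1$.* Suppose $\eta_1\ne\eta_2$. Take $z\equiv b$ and $\tilde w_2=\cos t$. We can choose $b$ and $d$ so that

$$\eta_1b>\max\tilde w_1+d,\qquad\eta_2b<1+d.$$

Learner 1 then has peak payoff zero, and learner 2 has positive peak payoff. This contradicts $(\dagger)$.

*Step 2: $k\ge0$.* Write $\langle\mu,R\rangle=\int R\,d\mu$ and $(\mathcal KR)(r)=\int R(r+t)\,K(dt)$. If $w_1(t)=-R(-t)$, then $w_2(t)=-(\mathcal KR)(-t)$.

Suppose $k$ is negative somewhere. Choose a smooth $R\ge0$, compactly supported in $(0,\infty)$, with $\langle k,R\rangle<0$. Periodize it with a long period, add a small positive constant, and approximate uniformly. This gives a trigonometric polynomial $R>0$ with $(\mathcal KR)(0)<0$.

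Take $\tilde w_1(t)=-R(-t)$, $z=0$ and $d=0$. Then $\tilde w_1<0$ everywhere, while $\tilde w_2$ has negative mean and $\tilde w_2(0)>0$. Again the peak payoffs are zero for learner 1 and positive for learner 2, which contradicts $(\dagger)$.

Thus $K$ is a probability measure. Since $g_1\ne g_2$, we have $0<\rho<1$.

*Step 3: two linear programs.* Let $C[0,\infty]$ be the space of continuous functions with a finite limit at infinity, and let $\mathcal R=\{R\in C[0,\infty]:R\ge0,\ \mathcal KR\ge1\}$. Define

$$\begin{aligned}P&=\inf\{\langle\nu_1,R\rangle:\ R\in\mathcal R,\ \langle k,R\rangle\ge1\},\\ C&=\sup\{\langle\nu_2,\mathcal KR-1\rangle:\ R\in\mathcal R,\ \langle k,R\rangle\le1\}.\end{aligned}$$

Both programs are strictly feasible. A large constant works for the first, and a constant in $(1,\frac1{1-\rho})$ works for the second. We claim that $C\le P$.

Otherwise there are feasible points $R$ and $\tilde R$ of the respective programs with $\langle\nu_1,R\rangle<\langle\nu_2,\mathcal K\tilde R-1\rangle$. After mixing in a small amount of the constants above, all constraints hold with a uniform strict margin.

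We first make $R$ and $\tilde R$ smooth and periodic. Fix $B\ge\max\{\sup R,\sup\tilde R,2/\rho\}$. Keep each function on $[0,\ell]$, set it equal to $B$ on $(\ell,2\ell)$, and extend it $2\ell$-periodically to $\mathbb R$. This has three effects:

- On $[0,\ell]$, its image under $\mathcal K$ decreases by at most $B\int_\ell^\infty k$.
- On $(\ell,2\ell)$, that image is at least $2$.
- Its pairings with the integrable functions $k$, $\nu_1$ and $\nu_2*K$ converge to their old values as $\ell\to\infty$.

So all the strict inequalities survive for large $\ell$. They also survive a fine mollification, which commutes with $\mathcal K$.

Next we cut a narrow notch at the origin. Let $\chi$ be smooth and $2\ell$-periodic, with $0\le\chi\le1$, $\chi(0)=1$, and support within $\varepsilon$ of $2\ell\mathbb Z$. Put

$$R_\varepsilon=(1-\chi)R,\qquad\tilde R_\varepsilon=(1-\chi)\tilde R+\chi\,\frac{1-\langle k,\tilde R\rangle}\rho>0.$$

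Since $k\in L^1$, we have, uniformly as $\varepsilon\to0$,

$$\mathcal KR_\varepsilon=(1-\chi)\mathcal KR+\chi\langle k,R\rangle+o(1),\qquad\mathcal K\tilde R_\varepsilon=(1-\chi)\mathcal K\tilde R+\chi+o(1).$$

Take $w_1(t)=-R_\varepsilon(-t)$, $\tilde w_1(t)=-\tilde R_\varepsilon(-t)$ and $d=0$.

For learner 1, $\max w_1=0>\max\tilde w_1$, and the maximum is attained only in the notch. By dominated convergence, its peak payoffs tend to $\langle\nu_1,R\rangle$.

For learner 2, $\max\tilde w_2\to-1$. The score $w_2$ stays a fixed distance below $-1$ everywhere, and so does $\tilde w_2$ outside the notch. Its peaks therefore lie in the notch of the second signal, and its peak payoffs tend to $\langle\nu_2,\mathcal K\tilde R-1\rangle$.

For small $\varepsilon$ this contradicts $(\dagger)$. Hence $0\le C\le P<\infty$.

*Step 4: duality.* We use the Lagrange multiplier theorem [18, §8.3]: a convex program with finite value, whose constraint takes a value in the interior of the constraint cone at some admissible point, has a nonnegative multiplier for which the Lagrangian has the same optimal value. Here the admissible set is $\{R\ge0\}$, and the constraints take values in $C[0,\infty]\times\mathbb R$.

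We obtain numbers $a,b\ge0$ and finite measures $\alpha_0,\beta_0\ge0$ on $[0,\infty]$ such that, for all $R\ge0$,

$$\begin{aligned}\langle\nu_1,R\rangle-\langle\alpha_0,\mathcal KR-1\rangle-a(\langle k,R\rangle-1)&\ge P,\\ \langle\nu_2+\beta_0,\mathcal KR-1\rangle+b(1-\langle k,R\rangle)&\le C.\end{aligned}$$

Put $\alpha=\alpha_0+a\delta$ and $\beta=\nu_2+\beta_0$. Scaling $R$ to infinity gives

$$\alpha_0*K+ak\le\nu_1,\qquad\beta*K\le bk.$$

In particular, neither measure charges $\infty$. Taking $R=0$ gives $b-\|\beta\|\le C\le P\le\|\alpha\|$. Together these inequalities imply (5). ∎

### C. Consequences

**Corollary 1.** *If the conditions of Theorem 1 hold, then $\eta_1=\eta_2$, $\kappa_1>\kappa_2$, and $|g_1(j\omega)|>|g_2(j\omega)|$ for all $\omega>0$. If $g_i=1/s+h_i$ with stable predictors $h_i$, then also $h_1(0)>h_2(0)$.*

*Proof.* The probability measure $K$ has a nonzero density part. Hence $\hat K(0)=1$, $\rho<1$ and $|\hat K(j\omega)|<1$. Its mean is positive and equals $\lim_{s\downarrow0}(1-\hat K(s))/s=h_1(0)-h_2(0)$. ∎

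Thus rescaling a higher-order no-regret filter never produces dominance, although a larger gain helps in the sinusoidal environments of [1]. Also, no two distinct no-regret learners with unbiased predictors, meaning $h(0)=1$, are comparable.

We pass to discrete time by the embedding of [19]. Given $p_0,\dots,p_{T-1}$, put $\varepsilon=T^{-1/2}$ and hold $p_t$ on $[t\varepsilon,(t+1)\varepsilon)$. The sampled learner plays $x_t=\sigma(w(t\varepsilon))$, which uses only earlier payoffs. For $g=1/s$ this is the multiplicative weights algorithm.

**Corollary 2.** *Let $g_1,g_2$ be as in Theorem 1. If (d) holds, then for every $n$ and every sequence with $\|p_t\|_\infty\le B$,*
$$\sum_{t<T}p_t^\top(x_{1,t}-x_{2,t})\ge-(\|U_1\|+\|U_2\|)B^2\sqrt T.$$
*If (d) fails, there are $n$, $B$ and $c_0>0$ such that, for every large $T$, some such sequence makes the sum at most $-c_0T$.*

*Proof.* We have $\|\dot w\|_\infty\le\|U\|B$, and $\sigma$ is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. So each round's reward is within $\|U\|B^2\varepsilon$ of the average continuous-time reward on its interval. Theorem 1(b) gives the first claim.

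For the second, take a periodic environment with $J_1<J_2$, and let $p_t$ be its average over the $t$-th interval. This changes the cumulative payoff, and hence the scores, by $O(\varepsilon)$ uniformly. The sum is therefore $(J_1-J_2)T+o(T)$. ∎

## V. Performance Comparison Within Anticipatory Replicator Dynamics

For $\gamma_i,\lambda_i>0$, anticipatory RD has the filter $g_i=\frac1s+\frac{\gamma_i\lambda_i}{s+\lambda_i}$. Put

$$\kappa_i=1+\gamma_i\lambda_i,\qquad\mu_i=\lambda_i/\kappa_i,\qquad a_i=\lambda_i-\mu_i.$$

Then (3) holds with $\nu_i(r)=(a_i\mu_i/\kappa_i)e^{-\mu_ir}$.

**Theorem 2.** *For distinct anticipatory filters, $g_1$ dominates $g_2$ if and only if $\mu_1<\mu_2$ and*

$$\frac{a_2}{\lambda_2-\mu_1}\ \le\ \frac{\lambda_1(a_1-a_2)}{\lambda_2(\mu_2-\mu_1)}\ \le\ \frac{a_1(\lambda_1-a_2)}{a_2\mu_2}.\tag{8}$$

*Proof.* Put $m=\mu_2-\mu_1$ and $d=a_1-a_2$. Then

$$\hat K=\rho\,\frac{(s+\mu_2)(s+\lambda_1)}{(s+\mu_1)(s+\lambda_2)},\qquad k(0)=\rho d.$$

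When $m>0$, the function $e^{\mu_1r}k(r)$ moves monotonically from $\rho d$ to $k_\infty=\rho ma_1/(\lambda_2-\mu_1)$. It is nondecreasing if $\lambda_1\le\lambda_2$. For $m,d>0$, define

$$P_0=\frac{a_1(\mu_1+d)}{\kappa_1d},\quad P_\infty=\frac{\mu_1(\lambda_2-\mu_1)}{\kappa_2m},\quad C_0=\frac{a_2\mu_2}{\kappa_1d},\quad C_\infty=\frac{a_2\mu_1}{\kappa_2m}.$$

The two inequalities in (8) are $C_0\le P_\infty$ and $C_\infty\le P_0$.

*Necessity.* Assume (d). Remove any atom of $\beta$ at $0$, which does not affect (5). Put $c=\|\alpha\|$ and $b=c+\|\beta\|$.

We first read (5) at infinity. We have $k(t-r)/k(t)\to e^{\theta r}$ as $t\to\infty$, for some $\theta\in\{\mu_1,\lambda_2\}$. Fatou's lemma applied to $\beta*k\le bk$ gives $\int e^{\theta r}\beta(dr)\le b$. As $\beta\ge\nu_2$, this forces $\theta<\mu_2$. Hence $\theta=\mu_1$, $m>0$, and

$$c\ge\int_0^\infty(e^{\mu_1r}-1)\,\nu_2(r)\,dr=C_\infty.$$

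Fatou's lemma applied to $\alpha*k\le\nu_1$ gives $c\le\nu_1(0)/k_\infty=P_\infty$.

We next read (5) near zero. It gives $\rho\nu_2(0)\le bk(0)$, so $d>0$, and it gives $\alpha(\{0\})k(0)\le\nu_1(0)$. The measure $\pi_2$ has mass $c$ and an atom $b\rho$, so $c\ge b\rho\ge C_0$. Finally,

$$c=\|\alpha*K\|\le\rho\,\alpha(\{0\})+\|\nu_1\|\le P_0.$$

These four bounds on $c$ imply (8).

*Sufficiency.* The left inequality in (8) gives $d>0$, so $K$ is a probability measure. Write $q(s)=(s+\mu_2)(s+\lambda_1)$. Its reciprocal is the transform of a nonnegative function.

If $\lambda_1\le\lambda_2$, take

$$\alpha=P_\infty\delta,\qquad\hat\beta=\hat\nu_2+\frac{\nu_2(0)\,a_1(\lambda_2-\lambda_1)}{d\,q(s)}.$$

Then $P_\infty k\le\nu_1$ by the monotonicity above, and direct substitution gives $\hat K(C_0+\hat L_\beta)=C_0$. Since $\|\alpha\|\ge C_0$, condition (5) holds.

If $\lambda_1\ge\lambda_2$, take

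$$\hat\alpha=\frac{\nu_1(0)}{\rho d}\Big(1+\frac{a_2(\lambda_1-\lambda_2)}{q(s)}\Big),\qquad\beta=\nu_2.$$

Then $\alpha*K=\nu_1+(\nu_1(0)/d)\delta$ and $\|\alpha\|=P_0$. Moreover, $\hat K(C_\infty+\hat L_\beta)$ is a positive multiple of $(s+\lambda_1)/(s+\lambda_2)$, which is the transform of a nonnegative measure. Since $\|\alpha\|\ge C_\infty$, condition (5) holds. ∎

For $\lambda_1=\lambda_2$, the criterion reduces to $\gamma_1>\gamma_2$. So every anticipatory RD is itself dominated. A faster predictor does not suffice: against $\gamma_2=\lambda_2=1$, the gain $\gamma_1$ needed for dominance tends to $4$ as $\lambda_1\to\infty$.

## VI. Undominated Learning Dynamics

### A. A Frequency-Domain Condition

Theorem 2 might suggest that every filter can be improved. A single point of the Bode plot can rule this out.

**Theorem 3.** *If $g_2\in\mathcal N$ satisfies $\operatorname{Im}g_2(j\omega)\ge0$ for some $\omega>0$, then $g_2$ is undominated.*

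*Proof.* The filter $g_2$ is not an integrator. If another filter $g_1$ dominates it, then $g_1\in\mathcal N$ by Lemma 2, and Theorem 1 gives (6) and (7). Evaluate all transforms at $s=j\omega$. By (6),

$$|\hat KY|\ge\operatorname{Re}(\hat KY)\ge c\ge|\hat\pi_2|=|\hat KZ|.$$

Since $\hat K\ne0$, it follows that $|Y|\ge|Z|$.

On the other hand,

$$Y-Z=\frac{j\omega}{\kappa_2}-\hat L_\alpha-\hat L_{\beta_0},\qquad Y+Z=2\psi_2-\frac{j\omega}{\kappa_2}+(2c-\hat L_\alpha)+\hat L_{\beta_0}.$$

The numbers $\psi_2$, $\hat L_\alpha$, $2c-\hat L_\alpha$ and $\hat L_{\beta_0}$ have nonnegative real parts. Hence $\operatorname{Re}(Y-Z)\le0\le\operatorname{Re}(Y+Z)$.

By (7), $|\hat L_\alpha|+|\hat L_{\beta_0}|\le\omega\|\bar\xi\|<\omega/\kappa_2$. By hypothesis, $\operatorname{Im}\psi_2\le0$. Hence $\operatorname{Im}(Y+Z)<0<\operatorname{Im}(Y-Z)$. Therefore

$$|Y|^2-|Z|^2=\operatorname{Re}(Y-Z)\operatorname{Re}(Y+Z)+\operatorname{Im}(Y-Z)\operatorname{Im}(Y+Z)<0,$$

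which is a contradiction. ∎

**Example 2.** The function

$$\psi_*(s)=\frac1{1000}\Big(s+250-\frac{250}{(1+s)^3}\Big)$$

has the form (3) with $\nu(r)=r^2e^{-r}/8$. Since $(1+2j)^{-3}=(-11+2j)/125$, we have $\operatorname{Im}\psi_*(2j)=-0.002$. Also $\psi_*'(0)=0.751$. Thus $0.751/\psi_*$ is an undominated no-regret filter. It equals $1/s+h$ for a stable, strictly proper, third-order predictor $h$.

### B. A Complete Class Theorem

Theorem 2 gives increasing chains with no upper bound, so compactness arguments do not supply an undominated filter above a given one. We construct it directly.

**Theorem 4.** *Every $g_2\in\mathcal N$ is either undominated or uniformly dominated by an undominated filter $g_0\in\mathcal N$. In the second case, $g_0$ has strictly larger long-run average reward in some environment. If some other rational filter dominates $g_2$, then $g_0$ can be taken rational.*

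*Proof.* Suppose $g_2$ is dominated. If it is not an integrator, choose a dominating filter $g_1$ and measures $\alpha,\beta$ as in Theorem 1. If it is an integrator, take $g_1=g_2$ and $\alpha=\beta=0$. In both cases (d) holds.

Fix $M>\kappa_1(\|\nu_1\|+\|\alpha\|)$ and put $\theta=(M/\kappa_1-\|\nu_1\|)\delta+\nu_1$. Then

$$\psi_1=\frac{s+M}{\kappa_1}-\hat\theta,\qquad\|\theta\|=\frac M{\kappa_1},\qquad\theta\ge\alpha*K\ \text{ on }[0,\infty).$$

With $\psi_*$ from Example 2, let $E_N(s)=N\psi_*(s/N)$. Then $E_N=s\hat\zeta_N$ for a nonnegative measure $\zeta_N$, and $\int e^{Mr}\zeta_N(dr)\to0.751$ as $N\to\infty$. Take $N>500M$ large enough that this integral is at most $1$, and define $Q$ by

$$\hat Q(s)=\frac{M+E_N(s)}{M+s}.$$

With $v(r)=e^{-Mr}$, we have $Q=\zeta_N+M(v-\zeta_N*v)$ and $\zeta_N*v\le v$. Since $\hat Q(0)=1$, the measure $Q$ is a probability measure.

Now put $g_0=1/\psi_0$, where

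$$\psi_0=\hat Q\psi_1=E_N/\kappa_1+\hat L_{\theta*Q}.$$

This has the form (3), with $\nu_0\ge\theta*Q$ on $(0,\infty)$. The ratio $g_2/g_0$ is the transform of the probability measure $K*Q$. Convolving with $Q$ gives

$$\alpha*K*Q\le\theta*Q\le\nu_0\ \text{ on }(0,\infty),\qquad\beta*K*Q\le(\|\alpha\|+\|\beta\|)\,K*Q.$$

So $g_0$ uniformly dominates $g_2$. Finally,

$$\operatorname{Im}\psi_0(2Nj)\le\frac{-0.002N+M}{\kappa_1}<0,$$

so $g_0$ is undominated by Theorem 3. In particular $g_2$ does not dominate $g_0$, which gives the strict improvement. The last claim holds because $\hat Q$ is rational. ∎

## VII. Performance Comparison in Games

So far both learners have faced the same payoff trajectory. An opponent who reacts to the learner removes every comparison.

**Theorem 5.** *Let $g_1\ne g_2$ belong to $\mathcal N$. There is a $2\times2$ coordination game in which, against an opponent running standard RD, the learner's long-run average reward is strictly smaller with $g_1$ than with $g_2$.*

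*Proof.* The learner chooses $y\in\{\pm1\}$ and the opponent chooses $y'\in\{\pm1\}$. Their payoffs are

$$y(ay'+\varepsilon)+Ey'\qquad\text{and}\qquad y'(ay-\varepsilon b),$$

where $a,b>0$, $E=\pm1$, and $\varepsilon>0$ is small. Let $w$ and $v$ be half the score differences of the learner and the opponent. They satisfy

$$w=u*q,\qquad q=a\tanh v+\varepsilon,\qquad\dot v=a\tanh w-\varepsilon b,\qquad v(0)=0.$$

These equations do not involve $E$.

Since $u_i>0$, the function $g_i(s)/s$ decreases from $\infty$ to $0$ on $s>0$. Choose $s_1>0$ with $g_1(s_1)\ne g_2(s_1)$, and put $a^2=s_1/g_1(s_1)$. The root $s_2$ of $a^2g_2(s)=s$ then differs from $s_1$. Put $b=(s_1+s_2)/(2a)$.

As $\varepsilon\to0$, Gronwall's inequality shows that $v/\varepsilon$ converges locally uniformly to the solution of

$$X_i=F_i+a^2(1*u_i)*X_i,\qquad\hat F_i=(ag_i-b)/s^2.$$

After multiplication by $e^{-s_it}$, the kernel is a probability density with a finite mean $m_i$, and the forcing term is directly Riemann integrable. The renewal theorem [20, Ch. XI] says that the solution of such an equation tends to the integral of the forcing term divided by the mean. Hence

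$$e^{-s_it}X_i(t)\to\frac{s_i/a-b}{m_is_i^2}.$$

So one $X_i$ tends to $+\infty$ and the other to $-\infty$.

Consider the filter with $X\to+\infty$, and put $S=aX+1$. Choose $t_0$ with $S(t_0)>0$ and

$$I:=(\inf u)\int_0^{t_0}[S]_+-(\sup u)\int_0^{t_0}[-S]_+>b/a.$$

As long as $q\ge0$ on $[t_0,t]$, we have $w(t)\ge\varepsilon(I+o(1))$, where the error is independent of $t$. For small fixed $\varepsilon$, this bounds $\dot v$ below by a positive constant. Hence $q$ stays positive, $v\to\infty$ and $w\to\infty$, so play converges to $(+1,+1)$. The symmetric argument shows that play under the other filter converges to $(-1,-1)$.

The two long-run rewards are $a\pm(\varepsilon+E)$. Choose the sign of $E$ that favors $g_2$. ∎

## VIII. Conclusion and Future Work

Among no-regret filters, dominance is decided by two linear inequalities for the ratio of the transfer functions. Apart from the case of standard RD, a long-run advantage in every environment is automatically an advantage at every horizon and under every regularizer. A learner can regret using any anticipatory RD, but one switch suffices to reach a filter that no other filter dominates. None of these comparisons holds across all games with a reacting opponent.

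Three questions remain open. Our counterexamples may need many actions and large payoffs, and we have not determined the order when either is bounded in advance. The phase condition of Theorem 3 is sufficient, and we do not have an equally explicit necessary and sufficient condition for being undominated. Finally, Theorem 5 relies on equilibrium selection, so some comparisons may survive in games with a unique equilibrium.
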